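\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Bounded Perturbation Resilience\\
of Projected Scaled Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Censor and Jiang proved that projected scaled gradient (PSG) methods for
smooth, strongly convex minimization converge in spite of summable
perturbations. We derive their theorem from one estimate, obtained by testing
the projection inequality at a single point between the current iterate and the
minimizer. The proof covers their whole range of stepsizes and uses the objective
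function only on the constraint set. It needs neither an error bound nor
cocoercivity of the gradient. It also shows that the perturbations need only tend
to zero, so that bounded perturbation resilience follows from uniform continuity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subseteq\R^n$ be nonempty, closed and convex, and let
$J:\Omega\to\R$ be strongly convex with an $L$-Lipschitz gradient on $\Omega$.
Our subject is the problem
\begin{equation}\label{eq:problem}
\left\{
\begin{array}{ll}
\text{minimize} & J(x)\\
\text{subject to} & x\in\Omega,
\end{array}\right.
\end{equation}
and its solution by the perturbed projected scaled gradient (PSG) iteration
\begin{equation}\label{eq:outer}
x^{k+1}=P_\Omega\bigl(x^k-\tau_kD(x^k)\nabla J(x^k)+e^k\bigr),
\qquad x^0\in\Omega .
\end{equation}
Here $P_\Omega$ is the Euclidean projection, $\tau_k$ is a stepsize, $D(x^k)$ is a
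diagonal matrix and $e^k$ is an \emph{outer perturbation}.

Jin, Censor and Jiang \cite[Theorem 3.2]{JCJ} showed that \eqref{eq:outer}
converges if the stepsizes stay in a compact subinterval of $(0,2/L)$ and both the
perturbations and the deviations of the scaled gradient from the gradient are
summable. They deduced that PSG methods on a bounded set are bounded perturbation
resilient \cite[Theorem 4.1]{JCJ}, which is the property required by the
superiorization methodology \cite{CDH}. We give a simpler proof of both theorems.

The proof in \cite{JCJ} follows the error bound method of Luo and Tseng
\cite{LT}. It bounds the distance to the solution by a residual, the residual by
the length of a step, and the length of a step by the change in $J$. It then shows
that the path of the iterates has finite length. The last stage can be skipped,
because the minimizer is unique, but the three bounds remain.

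The shortest alternative known to us shows that $I-\tau_k\nabla J$ is a
contraction; see Schmidt, Le Roux and Bach \cite[Proposition 3]{SLB} for errors
and stepsize $1/L$, and \cite{THG} for general stepsizes without errors.
Operator methods also give weak convergence under summable errors without strong
convexity \cite{Combettes}, and Hilbert space results of this kind for PSG and
proximal gradient methods are in \cite{Xu,GCG}. In the contraction proof, the work
of reaching $2/L$ is done by cocoercivity of $\nabla J$, that is, by the
Baillon--Haddad theorem \cite{BH} or its refinement
\cite[Theorem 2.1.12]{Nesterov04}. If the hypotheses hold on all of $\R^n$ and this
theorem is granted, that proof is brief and gives a better rate than ours. The
hypotheses of \cite{JCJ}, however, hold only on $\Omega$, and then
$I-\tau_k\nabla J$ can expand distances (Remark \ref{rem:example}). To repair the
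argument one restricts $J$ to the relative interior of $\Omega$, applies the
Baillon--Haddad theorem for open convex sets \cite{PV,WW}, and passes to the
closure. That version of the theorem needs its own proof, since the inequality
behind the usual one fails on open convex sets \cite{Drori}.

We avoid both the residual and cocoercivity. For a small fixed $t>0$, we test the
projection inequality at $x^k+t(x^*-x^k)$, where $x^*$ is the minimizer. Completing
two squares gives
\[
J(x^{k+1})-J(x^*)\le(1-t)\bigl(J(x^k)-J(x^*)\bigr)+C\|\delta^k\|^2,
\]
where $\delta^k$ is the total error in the gradient. Both theorems follow at once.
No result from the literature is used in the proofs.

The ingredients have precedents. Comparison with a point on the segment to the
minimizer is a device of Nesterov \cite{Nesterov13}, who applies it to exact steps
whose quadratic model bounds the objective from above at the new point.
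Contraction of the objective gap goes back to Polyak \cite{Polyak}; see \cite{KNS}
for proximal steps. For stepsize $1/L$, the recursion with a squared error is known
without constraints \cite{FS}, and \cite[Theorem 4.1]{KMD} gives a proximal version
whose error term involves the diameter of the domain. The vector $\delta^k$, the
descent estimate \eqref{eq:second} and the conversion of inner perturbations into
outer ones all appear in \cite{JCJ}, where the last is traced to \cite{BDHK}. Our
contribution is to observe that, for small $t$, Nesterov's point handles long
steps, errors and an arbitrary $\Omega$ in one computation.

Section \ref{sec:psg} fixes the assumptions, Section \ref{sec:outer} treats outer
perturbations, and Section \ref{sec:bpr} deduces bounded perturbation resilience.

\section{Projected Scaled Gradient Methods}\label{sec:psg}

We keep the standing assumptions of \cite{JCJ}. The function $J$ is
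differentiable, and there are constants $L\ge\mu>0$ such that, for all
$x,y\in\Omega$,
\begin{gather}
\|\nabla J(x)-\nabla J(y)\|\le L\|x-y\|,\label{eq:lip}\\
J(y)\ge J(x)+\ip{\nabla J(x)}{y-x}+\frac\mu2\|y-x\|^2.\label{eq:sc}
\end{gather}
The stepsizes satisfy
\begin{equation}\label{eq:steps}
0<\underline\tau:=\inf_k\tau_k\le\overline\tau:=\sup_k\tau_k<2/L .
\end{equation}
The set of stationary points of \eqref{eq:problem} is
$S:=\{x\in\Omega\mid x=P_\Omega(x-\nabla J(x))\}$.

The two scalings singled out in \cite{JCJ} are
\begin{equation}\label{eq:scalings}
D(x)=\operatorname{diag}\{1/s_j\}\qquad\text{and}\qquad
D(x)=\operatorname{diag}\{x_j/s_j\},
\end{equation}
with constants $s_j>0$. They give the Landweber-type and the
expectation-maximization-type methods, respectively. For any scaling, put
\begin{equation}\label{eq:delta}
\theta^k:=\nabla J(x^k)-D(x^k)\nabla J(x^k),\qquad
\delta^k:=\theta^k+e^k/\tau_k .
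\end{equation}
Then \eqref{eq:outer} is a projected gradient step with an inexact gradient:
\begin{equation}\label{eq:inexact}
x^{k+1}=P_\Omega\bigl(x^k-\tau_k(\nabla J(x^k)-\delta^k)\bigr).
\end{equation}

\section{Convergence under Outer Perturbations}\label{sec:outer}

\subsection{Preliminary Results}

The two lemmas below are textbook facts. We include their proofs so that the whole
argument is in view.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(i)] For $w\in\R^n$ and $y\in\Omega$, we have $y=P_\Omega(w)$ if and only if
$\ip{w-y}{z-y}\le0$ for all $z\in\Omega$.
\item[(ii)] $J(y)-J(x)\le\ip{\nabla J(x)}{y-x}+\frac L2\|y-x\|^2$ for all
$x,y\in\Omega$.
\item[(iii)] Problem \eqref{eq:problem} has a solution $x^*$. It lies in $S$, and
$\frac\mu2\|x-x^*\|^2\le J(x)-J(x^*)$ for all $x\in\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Expand $\|w-y-s(z-y)\|^2$. Let $s\downarrow0$ for necessity and take $s=1$ for
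sufficiency.
(ii) Integrate $\nabla J$ along the segment from $x$ to $y$ and use
\eqref{eq:lip}.
(iii) $J$ is continuous, and coercive by \eqref{eq:sc}, so it has a minimizer
$x^*$. Differentiating along segments gives $\ip{\nabla J(x^*)}{x-x^*}\ge0$ on
$\Omega$. Now apply (i) and \eqref{eq:sc}.
\end{proof}

\begin{lemma}\label{lem:seq}
If $0<t\le1$, $a_k\ge0$, $\varepsilon_k\to0$ and
$a_{k+1}\le(1-t)a_k+\varepsilon_k$ for all $k$, then $a_k\to0$.
\end{lemma}

\begin{proof}
By induction, $a_k\le\max\{a_0,\sup_j\varepsilon_j/t\}$. Hence
$\ell:=\limsup_ka_k$ is finite, and $\ell\le(1-t)\ell$ forces $\ell=0$.
\end{proof}

\subsection{Convergence Analysis}

Write $\Delta_k:=J(x^k)-J(x^*)\ge0$, and define the positive constants
\[
\eta:=\frac1{\overline\tau}-\frac L2,\qquad
t:=\min\Bigl\{1,\frac{\mu\eta\underline\tau^2}{2}\Bigr\},\qquad
C:=\frac t\mu+\frac1{2\eta}.
\]
The following estimate places no restriction on the scaling or the perturbations.

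\begin{proposition}\label{prop:step}
Under \eqref{eq:lip}--\eqref{eq:steps}, every sequence generated by
\eqref{eq:outer} satisfies
\begin{equation}\label{eq:main}
\Delta_{k+1}\le(1-t)\Delta_k+C\|\delta^k\|^2\qquad\text{for all }k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
g:=\nabla J(x^k),\qquad d:=x^{k+1}-x^k,\qquad u:=x^*-x^k,\qquad
p:=\delta^k-d/\tau_k .
\]
The point projected in \eqref{eq:inexact} is $x^{k+1}+\tau_k(p-g)$. Lemma
\ref{lem:basic}(i) with $z=x^k+tu\in\Omega$ therefore gives
$\ip{p-g}{tu-d}\le0$. Together with Lemma \ref{lem:basic}(ii), this yields
\begin{equation}\label{eq:split}
\Delta_{k+1}-\Delta_k\le\ip gd+\frac L2\|d\|^2
\le t\ip{g-p}{u}+\Bigl(\ip pd+\frac L2\|d\|^2\Bigr).
\end{equation}
We use \eqref{eq:sc} in the first term and $1/\tau_k-L/2\ge\eta$ in the second,
and complete a square in each:
\begin{align}
\ip{g-p}{u}&\le-\Delta_k-\frac\mu2\|u\|^2-\ip pu
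\le-\Delta_k+\frac1{2\mu}\|p\|^2,\label{eq:first}\\
\ip pd+\frac L2\|d\|^2&\le\ip{\delta^k}{d}-\eta\|d\|^2
\le\frac1{2\eta}\|\delta^k\|^2-\frac\eta2\|d\|^2.\label{eq:second}
\end{align}
Since $\frac12\|p\|^2\le\|\delta^k\|^2+\|d\|^2/\underline\tau^2$, substitution in
\eqref{eq:split} gives
\[
\Delta_{k+1}\le(1-t)\Delta_k+C\|\delta^k\|^2
+\Bigl(\frac{t}{\mu\underline\tau^2}-\frac\eta2\Bigr)\|d\|^2 .
\]
The last term is nonpositive by the choice of $t$.
\end{proof}

Summable sequences tend to zero, so the next theorem contains Theorems 3.1 and 3.2
of \cite{JCJ}, which assume $\sum_k\|e^k\|<\infty$ and
$\sum_k\|\theta^k\|<\infty$.

\begin{theorem}\label{thm:outer}
Assume \eqref{eq:lip}--\eqref{eq:steps}, and let $\{x^k\}_{k=0}^\infty$ be
generated by \eqref{eq:outer} with $e^k\to0$ and $\theta^k\to0$. Then
$J(x^k)\to J(x^*)$ and $x^k\to x^*\in S$.
\end{theorem}

\begin{proof}
Since $\tau_k\ge\underline\tau>0$, we have $\delta^k\to0$. Proposition
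\ref{prop:step} and Lemma \ref{lem:seq} give $\Delta_k\to0$, and Lemma
\ref{lem:basic}(iii) gives $x^k\to x^*\in S$.
\end{proof}

The two remarks that follow serve only for comparison with earlier proofs.

\begin{remark}
The finite length of the path, obtained in \cite{JCJ} on the way to convergence,
also follows. Taking square roots in \eqref{eq:main} and summing, we get, for
every $N$,
\[
\bigl(1-\sqrt{1-t}\,\bigr)\sum_{k=0}^N\sqrt{\Delta_k}
\le\sqrt{\Delta_0}+\sqrt C\sum_{k=0}^{\infty}\|\delta^k\| .
\]
For summable $e^k$ and $\theta^k$, Lemma \ref{lem:basic}(iii) then gives
$\sum_k\|x^k-x^*\|<\infty$, and hence $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{remark}

\begin{remark}\label{rem:example}
Let $\Omega=\R\times\{0\}$ and $J(x)=\frac12(x_1+\sqrt3\,x_2)^2$. On $\Omega$ we
have $\nabla J(x)=(x_1,\sqrt3\,x_1)$, so \eqref{eq:lip} and \eqref{eq:sc} hold with
$L=2$ and $\mu=1$. The stepsize $\tau=3/4$ is admissible, yet $I-\tau\nabla J$
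multiplies distances between points of $\Omega$ by $\sqrt7/2>1$. Thus the
contraction estimate for functions on $\R^n$ cannot be quoted as it stands under
the hypotheses of \cite{JCJ}.
\end{remark}

\section{Bounded Perturbation Resilience of PSG Methods}\label{sec:bpr}

\subsection{Inner Perturbations}

Superiorization moves each iterate before the basic step is applied to it. With
$G(x):=D(x)\nabla J(x)$, the resulting PSG iteration is
\begin{equation}\label{eq:inner}
y^k=x^k+\beta_kv^k,\qquad
x^{k+1}=P_\Omega\bigl(y^k-\tau_kG(y^k)\bigr),\qquad x^0\in\Omega .
\end{equation}
We speak of \emph{bounded perturbations} if $\{v^k\}_{k=0}^\infty$ is bounded,
$\beta_k\ge0$, $\sum_k\beta_k<\infty$ and $y^k\in\Omega$ for all $k$.
\emph{Resilience} means that such perturbations do not destroy convergence to a
point of $S$. All that we use about them is
\begin{equation}\label{eq:small}
y^k\in\Omega\ \text{ for all }k,\qquad y^k-x^k\to0 .
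\end{equation}
The iteration \eqref{eq:inner} is the case of \eqref{eq:outer} in which
\begin{equation}\label{eq:ek}
e^k=y^k-x^k+\tau_k\bigl(G(x^k)-G(y^k)\bigr).
\end{equation}
As in \cite{JCJ}, $\theta^k$ is given by \eqref{eq:delta} along the perturbed
sequence $\{x^k\}_{k=0}^\infty$.

\subsection{Resilience as a Consequence of the One-Step Estimate}

Both scalings in \eqref{eq:scalings} are continuous, so the next theorem contains
\cite[Theorem 4.1]{JCJ}.

\begin{theorem}\label{thm:bpr}
Assume \eqref{eq:lip}--\eqref{eq:steps}, and let $\Omega$ be bounded and $D$
continuous on $\Omega$. If $\{x^k\}_{k=0}^\infty$ is generated by
\eqref{eq:inner}, \eqref{eq:small} holds and $\theta^k\to0$, then
$x^k\to x^*\in S$.
\end{theorem}

\begin{proof}
$G$ is uniformly continuous on the compact set $\Omega$. Hence $e^k\to0$ by
\eqref{eq:steps}, \eqref{eq:small} and \eqref{eq:ek}, and Theorem \ref{thm:outer}
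applies.
\end{proof}

This completes the proof of the theorems of \cite{JCJ}. Its authors point to the
boundedness of $\Omega$ as a weakness of their result. We close by showing that
\eqref{eq:main} removes this assumption for Lipschitz scalings, which include both
of those in \eqref{eq:scalings}.

\begin{theorem}\label{thm:unbounded}
If $D$ is Lipschitz continuous on $\Omega$, then Theorem \ref{thm:bpr} holds
without the assumption that $\Omega$ is bounded.
\end{theorem}

\begin{proof}
Being Lipschitz, $D(x)$ and $\nabla J(x)$ have norms at most a constant multiple of
$1+\|x-x^*\|$. The sequence $\{y^k-x^k\}_{k=0}^\infty$ is bounded, and
\[
G(x^k)-G(y^k)=D(x^k)\bigl(\nabla J(x^k)-\nabla J(y^k)\bigr)
+\bigl(D(x^k)-D(y^k)\bigr)\nabla J(y^k).
\]
So \eqref{eq:ek} gives $\|e^k\|\le M\|y^k-x^k\|\,(1+\|x^k-x^*\|)$ with $M$
independent of $k$. By \eqref{eq:delta}, \eqref{eq:small}, $\theta^k\to0$ and Lemma
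\ref{lem:basic}(iii), there are numbers $\varepsilon_k\to0$ such that
$C\|\delta^k\|^2\le\varepsilon_k(1+\Delta_k)$. For all large $k$ we have
$\varepsilon_k\le t/2$, and then \eqref{eq:main} yields
\[
\Delta_{k+1}\le(1-t/2)\Delta_k+\varepsilon_k .
\]
Lemma \ref{lem:seq}, applied to a tail of the sequence, gives $\Delta_k\to0$. Hence
$x^k\to x^*$ by Lemma \ref{lem:basic}(iii).
\end{proof}

\end{document}
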